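\documentclass[reqno,12pt]{amsart}
\usepackage{enumerate,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ii}{\mathbb{I}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title[Large deviations with unbalanced step sizes]
{Exact large deviation rates for stochastic approximation with unbalanced step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The step size attached to an unbalanced urn is the reciprocal of a random total. We ask whether such randomness can change the speed of large deviations, and show that it can. Let $X_{n+1}=X_n+(U_{n+1}-f(X_n))/T_{n+1}$, where the pairs $(T_n-T_{n-1},U_n)$ are i.i.d.\ with compact support in $(0,\infty)\times\rr$ and the noise is centered. The function $f$ is bounded, non-decreasing and Lipschitz, vanishes only at $0$, and stays below the essential supremum of the noise. Under a condition on the edge of the support, automatic for finitely supported laws, we determine $\log\pp(X_n>x)$ for $x>0$ up to a factor $1+o(1)$. The speed is $o(n)$, and its exponent depends on the joint law of the noise and the increments of the total. The result includes the critical case in which $f$ tends to the supremum of the noise. For $f$ smooth and sufficiently steep at $0$, we also find the transition to Gaussian moderate deviations. Finally, for bounded monotone drift, bounded noise and adapted steps between $u_l/n$ and $u_u/n$, we obtain the optimal exponent, which corrects a statement of Shi, Yu and Miao.
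\end{abstract}
\maketitle

\section{Introduction}
An urn model is unbalanced if the number of balls added depends on the color drawn. Its total $T_n$ is then random, and the proportion of one color follows a stochastic approximation algorithm, in the sense of Robbins and Monro \cite{RM}, with step size $1/T_n$. Renlund \cite{R1,R2} developed the limit theory of algorithms with such steps. Laruelle and Pag\`es \cite{LP} studied nonlinear drawing rules, and Idriss \cite{I} proved almost sure convergence and a central limit theorem for nonlinear unbalanced urns. The algorithms in question have the form
\begin{equation}\label{sa}
X_{n+1}=X_n+\gamma_{n+1}\big[U_{n+1}-f(X_n)\big],\qquad X_0=x_0\in\rr .
\end{equation}

Suppose that $f$ is non-decreasing, with its zero at $0$ and a finite limit $b$ at $+\infty$, and that $|U_n|\le K$. Koml\'os and R\'ev\'esz \cite{KR} treated $\gamma_n=1/n$. Their bounds, which we quote from \cite{SYM}, say that $\pp(X_n>\eps)$ is exponentially small if $b>K$, and at most $\exp(-n^{b/K-\delta})$ if $b<K$. Shi, Yu and Miao \cite{SYM} gave an exponential inequality for the nonlinear unbalanced urn, and stated the two preceding bounds for random steps $u_l/n\le\gamma_n\le u_u/n$. These inequalities do not identify a rate function and leave out the case $b=K$. In other directions, Frikha and Menozzi \cite{FM} obtained concentration bounds under uniform attractivity. Dupuis and Kushner \cite{DK} and Hult et al.\ \cite{HLNW} proved large deviation principles for an algorithm restarted at a late time and observed over a bounded interval of its natural time scale. Such principles do not see the deviations studied here, which originate in the first steps.

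This paper asks whether the imbalance itself affects large deviations. We take $\gamma_n=1/T_n$, where independent draws determine both the noise and the increment of $T_n$. Then $T_n/n$ is close to a constant $\mu$ outside an exponentially small event, so one might expect that $T_n$ can be replaced by $\mu n$ on every subexponential scale. This is false. Under conditions $(C_1)$--$(C_4)$ below, Theorem \ref{thm1} gives the exact speed and rate of the upper tail. In Remark \ref{rem-two}, three algorithms with the same $f$, the same noise and the same $\mu$ have speeds $n^{1/3}$, $n^{1/2}$ and $n^{3/5}$.

The theorem includes the critical case $b=K$, provided that $f$ does not attain its limit. This case arises in stochastic gradient descent for the logistic likelihood of a coin. For independent fair signs $U_n$ and $X_{n+1}=X_n+(U_{n+1}-\tanh X_n)/(n+1)$, we obtain
\begin{equation}\label{coin}
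\log\pp(X_n>x)\sim-\frac{\pi}{4}e^{-\gamma_E}\,\frac{n}{\sqrt{\log n}}\,\sinh x,\qquad x>0,
\end{equation}
where $\gamma_E$ is Euler's constant. If moreover $f(x)=f'(0)x+O(x^2)$ with $f'(0)>\mu/2$, Theorem \ref{thm2} covers all levels $n^{-1/2}\ll x_n\ll1$ and locates the end of the Gaussian range. Theorem \ref{thm3} gives the optimal exponent for the general class of \cite{SYM}. It is smaller than $b/K$ whenever $b<K$ and $u_l<u_u$.

Several of the ideas have a history. The last-exit decomposition is that of \cite{KR,SYM}. Jack and Harris \cite{JH} described how an early excursion followed by typical relaxation can reduce the speed of large deviations. Our constant arises from a saddle point of the kind used for weighted sums of bounded independent variables and for random Euler products \cite{MO,GS}. The tilt is the usual one for renewal-reward processes \cite{T}, and the minimum in Theorem \ref{thm2} resembles Nagaev's transition for sums with stretched-exponential tails \cite{N}.

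Section 2 contains the model, the results and examples. Section 3 contains four lemmas and the proofs of the theorems.

\section{Main results}

\subsection{The algorithm with unbalanced step sizes}
Let $(\tau_n,U_n)_{n\ge1}$ be independent copies of a random vector $(\tau,U)$, whose two coordinates may be dependent, and let $(\FF_n)$ be their filtration. Fix $T_0\ge0$ and $X_0=x_0$, and put
\begin{equation}\label{model}
T_{n+1}=T_n+\tau_{n+1},\qquad X_{n+1}=X_n+\frac{U_{n+1}-f(X_n)}{T_{n+1}} .
\end{equation}
One may think of $\tau_n$ as the number of balls added at the $n$th draw, so that constant $\tau$ is the balanced case. Unlike in an urn, the draws are independent and $X_n$ ranges over $\rr$. We study the upper tail. Statements for the lower tail follow by considering $-X_n$. Write
$$
\mu=\ee\tau,\quad b=\lim_{x\to+\infty}f(x),\quad K=\esssup U,\quad V(y)=\esssup\frac{U-y}{\tau}.
$$

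\subsection{Assumptions and notation}
We use the following conditions.
\begin{enumerate}
\item[$(C_1)$] $f$ is bounded and non-decreasing, $f(0)=0$, and $xf(x)>0$ for $x\ne0$.
\item[$(C_2)$] $f$ is Lipschitz, $U$ is bounded and centered, $K>0$, and $\tau_l\le\tau\le\tau_u$ for some positive constants $\tau_l,\tau_u$.
\item[$(C_3)$] $f(x)<K$ for all $x\in\rr$.
\item[$(C_4)$] There are $p\ge1$ and $C>0$ such that, for $\inf f\le y\le b$ and $0<\delta\le1$,
$$
\pp\Big(\frac{U-y}{\tau}\ge V(y)-\delta\Big)\ge\exp(-C\delta^{-p}).
$$
\end{enumerate}
Condition $(C_3)$ allows both $b<K$ and $b=K$. Condition $(C_4)$ holds whenever $(\tau,U)$ takes finitely many values.

\emph{The exponent and the constant.} Define
\begin{equation}\label{theta}
\theta=\frac{b}{b+\mu V(b)}\in(0,1],\qquad\rho=\frac1\theta,\qquad\zeta=\tau+\frac\mu b(U-b).
\end{equation}
Let $G(r)$ be the unique solution of $\ee\exp(r\zeta-G(r)\tau)=1$, and set
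\begin{equation}\label{kappa}
I(R)=\int_0^R\frac{G(r)}{r^2}\,dr,\quad B=\lim_{R\to\infty}\big(I(R)-\rho\log R\big),\quad\kappa=\rho e^{-1-B/\rho}.
\end{equation}

\emph{The highest trajectory.} The function $v(x)=V(f(x))$ is positive, bounded, non-increasing and Lipschitz. Put
$$
A(x)=\int_0^x\frac{dy}{v(y)},\qquad\bar x(t)=A^{-1}(\log t+c_*).
$$
Here $c_*=\lim_n\esssup\,(A(X_n)-\log T_n)$ if $b<K$, and $c_*=0$ if $b=K$.

\emph{The speed.} For $x>0$ let
$$
\Psi(x)=\exp\Big(\mu\int_1^x\frac{dy}{f(y)}\Big).
$$
For $N>0$ let $m(N)>e^{-c_*}$ be the unique solution of
\begin{equation}\label{speed}
m\,\Psi(\bar x(m))=N.
\end{equation}
Lemmas \ref{lemG}--\ref{lemm} show that the limits $B$ and $c_*$ exist and are finite, that $\esssup X_n=\bar x(n)+O(1)$, and that $m(N)=N^{\theta+o(1)}$ and $m(N)=o(N)$.

\subsection{Main results}
We begin with levels that stay away from the zero of $f$.

\begin{thm}\label{thm1}
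Assume $(C_1)$--$(C_4)$. If $\inf_nx_n>0$ and $\bar x(n)-x_n\to\infty$, then
$$
\log\pp(X_n>x_n)\sim-\kappa\,m\big(\mu n\Psi(x_n)\big).
$$
In particular, for every $x>0$,
$$
\lim_{n\to\infty}\frac{1}{m(\mu n)}\log\pp(X_n>x)=-\kappa\,\Psi(x)^\theta .
$$
\end{thm}

The formula corresponds to the following scenario. The algorithm climbs along $\bar x$ until the total is of order $m$. It then follows the mean flow, which preserves $T\Psi(X)$. The descent depends on $\tau$ only through $\mu$, but the ascent uses the draws that maximize $(U-f(X))/\tau$. This is how the imbalance enters.

At small levels this scenario competes with Gaussian fluctuations.

\begin{thm}\label{thm2}
Assume $(C_1)$--$(C_4)$, and suppose that $f(x)=\lambda\mu x+O(x^2)$ as $x\to0$, with $\lambda>1/2$. Let $\sigma^2=\ee U^2/(\mu^2(2\lambda-1))$. If $x_n\to0$ and $\sqrt n\,x_n\to+\infty$, then
$$
-\log\pp(X_n>x_n)\sim\min_{0\le z\le1}\Big\{\kappa\,m\big(\mu n\Psi(x_n)\big)z^{\theta/\lambda}+\frac{nx_n^2}{2\sigma^2}(1-z)^2\Big\}.
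$$
\end{thm}

\begin{rem}\label{rem-power}
If $b<K$ and $\int_0^\infty(b-f(x))\,dx<\infty$, then $A(x)-x/V(b)$ and $\log\Psi(x)-\mu x/b$ converge as $x\to\infty$. Hence $m(N)\sim cN^\theta$ for some $c>0$.

In Theorem \ref{thm2}, $\Psi(x)$ is of order $x^{1/\lambda}$ near $0$. Take $x_n=n^{-\beta}$ with $0<\beta<1/2$, and let
$$
\beta_c=\frac{1-\theta}{2-\theta/\lambda}.
$$
Then $\log\pp(X_n>x_n)$ is equivalent to $-nx_n^2/(2\sigma^2)$ if $\beta>\beta_c$, and is $o(nx_n^2)$ if $\beta<\beta_c$.
\end{rem}

\begin{rem}
Assume $(C_1)$, $(C_2)$ and $(C_4)$, and fix $\eps>0$. An inequality $\pp(X_n>\eps)\le e^{-cn}$ holds for some $c>0$ and all large $n$ if and only if $f(x)\ge K$ for some finite $x$. Indeed, Lemma \ref{lemgen} gives sufficiency and Theorem \ref{thm1} gives necessity.
\end{rem}

\begin{rem}\label{rem-two}
Let $(\tau,U)$ equal $(H_1,1)$ or $(H_2,-1)$, each with probability $1/2$. Then $V(y)=(1-y)/H_1$ for $|y|\le1$. For $b<1$ we get
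$$
\theta=\frac{2H_1b}{2H_1b+(H_1+H_2)(1-b)},
$$
which equals $b/K=b$ exactly when $H_1=H_2$. For example, take $f(x)=\frac12\tanh(4x)$ and $H_1+H_2=4$. Then $\mu=2$, $\lambda=1$ and $\sigma^2=1/4$ in all cases, while the speed and the Gaussian range vary:
$$
\begin{array}{c|ccc}
(H_1,H_2)&(1,3)&(2,2)&(3,1)\\ \hline
\text{speed}&n^{1/3}&n^{1/2}&n^{3/5}\\
\beta_c&2/5&1/3&2/7
\end{array}
$$
\end{rem}

\begin{rem}
Keep these two-color draws and take $f=\tanh$. Then \eqref{model} is stochastic gradient descent for the negative log-likelihood of the family $e^{xu}/(2\cosh x)$, $u=\pm1$, and $b=K=1$. We have $\Psi(x)=(\sinh x/\sinh1)^\mu$ and $A(x)\sim H_1e^{2x}/4$, so $\sinh^2\bar x(t)\sim(\log t)/H_1$. Therefore, for $x>0$,
$$
\log\pp(X_n>x)\sim-\kappa\mu n\Big(\frac{H_1\sinh^2x}{\log n}\Big)^{\mu/2}.
$$
If $H_1=H_2=1$, then $G=\log\cosh$. Integration by parts and the classical formula $\int_0^Rr^{-1}\tanh r\,dr=\log(4e^{\gamma_E}R/\pi)+o(1)$ give $\kappa=\pi e^{-\gamma_E}/4$. This proves \eqref{coin}. In the same case Theorem \ref{thm2} gives
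$$
\lim_{n\to\infty}\frac{\log n}{n}\log\pp\Big(X_n>\frac{y}{\sqrt{\log n}}\Big)=
\begin{cases}-y^2/2,&0<y\le\kappa,\\-\kappa y+\kappa^2/2,&y>\kappa.\end{cases}
$$
\end{rem}

\subsection{General stochastic approximation algorithm}
We now drop independence. Let $\gamma_n$ and $U_n$ in \eqref{sa} be adapted to a filtration $(\FF_n)$. Suppose that, almost surely for all $n\ge1$,
\begin{equation}\label{class}
\frac{u_l}{n}\le\gamma_n\le\frac{u_u}{n},\qquad-K'\le U_n\le K,\qquad\big|\ee(\gamma_{n+1}U_{n+1}\mid\FF_n)\big|\le\frac{K_e}{n^2},
\end{equation}
with positive constants $u_l,u_u,K,K',K_e$. Under $(C_2)$, the algorithm \eqref{model} is of this type, because $1/T_{n+1}=1/T_n+O(n^{-2})$.

\begin{thm}\label{thm3}
Assume $(C_1)$ and $b\le K$, and put
$$
\theta_*=\frac{u_lb}{u_lb+u_u(K-b)}.
$$
\begin{enumerate}[(1)]
\item If \eqref{class} holds, then for all $\eps,\delta>0$ and all large $n$,
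$$\pp(X_n>\eps)\le\exp(-n^{\theta_*-\delta}).$$
\item Let $b<K$. For any $x_0$ and $0<u_l\le u_u$ there is an algorithm satisfying \eqref{class} with $K'=K$ such that, for every $\eps>0$, some $C>0$ and all large $n$,
$$\pp(X_n>\eps)\ge\exp(-Cn^{\theta_*}).$$
\end{enumerate}
\end{thm}

\begin{rem}
In the notation of \cite{SYM} we have $g=-f$, $K_{gl}=b$ and $K_u=K=K'$. Theorem 2.3(2) there asserts the bound in (1) with $b/K$ in place of $\theta_*$. By (2), this assertion and its counterpart for the lower tail fail when $u_l<u_u$. The case $(H_1,H_2)=(1,3)$ of Remark \ref{rem-two} is another counterexample. The proof in \cite{SYM} replaces $\gamma_i$ by $u_u/i$ in a sum whose terms have both signs. These counterexamples do not concern the inequalities of \cite{SYM} for the urn proportion or for algorithms confined to $[0,1]$.
\end{rem}

\section{Proofs of main results}
The letters $c$ and $C$ denote positive constants that may change from line to line. All $O$ and $o$ terms have deterministic bounds. We use the maximal Azuma--Hoeffding inequality \cite{H}: a martingale starting at $0$ with $|M_j-M_{j-1}|\le a_j$ satisfies
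\begin{equation}\label{azuma}
\pp\Big(\sup_j|M_j|>u\Big)\le2\exp\Big(-\frac{u^2}{2\sum_ja_j^2}\Big).
\end{equation}
In particular, in \eqref{model}, for each $\eps>0$ and all large $n$,
\begin{equation}\label{clock}
\pp\big(|T_n-\mu n|>\eps n\big)\le e^{-cn}.
\end{equation}

\begin{lem}\label{lemgen}
Assume $(C_1)$ and \eqref{class}. Let $0<b'\le K$, and suppose that $f(F)\ge b'$ for some $F$. Put $\theta'=u_lb'/(u_lb'+u_u(K-b'))$. For each $\eps>0$ there is $c>0$ such that $\pp(X_n>\eps)\le\exp(-cn^{\theta'})$ for all large $n$. Moreover, $X_n\to0$ in probability.
\end{lem}

\begin{proof}
We may assume that $F\ge x_0$. Always $|X_i-X_{i-1}|\le C/i$, and $X_i-X_{i-1}\le u_u(K-b')/i$ when $X_{i-1}>F$. Considering the last visit to $(-\infty,F]$, we obtain
\begin{equation}\label{height}
X_l\le C+u_u(K-b')\log l,\qquad l\ge1.
\end{equation}
Let $E_l$ be the event that $|\sum_{i=j+1}^k\gamma_iU_i|\le\eps/4$ for all $k>j\ge l$. By \eqref{class} and \eqref{azuma}, $\pp(E_l^c)\le2e^{-cl}$ for large $l$.

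Let $l\le n$ be large, and suppose that $E_l\cap\{X_n>\eps\}$ occurs. Then $X_j>\eps/2$ for all $l\le j\le n$. Otherwise, starting from the last $j$ with $X_j\le\eps/2$, we would get $X_n\le\eps/2+C/l+\eps/4\le\eps$. Let $k$ be the first index in $[l,n]$ with $X_k\le F$, and let $k=n$ if there is none. Then
$$
0<X_k\le X_l+C-u_lb'\log(k/l).
$$
If $k<n$, we also have $0<X_n\le F+C-u_lf(\eps/2)\log(n/k)$. Thus $n\le Ck$ in either case, and \eqref{height} gives $n\le Cl^{1/\theta'}$. This is impossible for $l=\lfloor cn^{\theta'}\rfloor$ with $c$ small. For that $l$ we have $\{X_n>\eps\}\subset E_l^c$, which proves the bound. The last assertion follows by applying it to $X_n$ and $-X_n$ with a small $b'$.
\end{proof}

From here until the proof of Theorem \ref{thm3}, we consider \eqref{model} under $(C_1)$--$(C_4)$. Let $\zeta_j=\tau_j+\mu(U_j-b)/b$, and let $\ee_r$ denote expectation under the law of $(\tau,U)$ tilted by the density $\exp(r\zeta-G(r)\tau)$.

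\begin{lem}\label{lemG}
The function $G$ is smooth, $G(0)=G'(0)=0$, and
$$
0\le G'(r)=\frac{\ee_r\zeta}{\ee_r\tau}\le\rho,\qquad r\ge0.
$$
Moreover, $G(r)/r\to\rho$ as $r\to\infty$, and the limit $B$ in \eqref{kappa} is finite.
\end{lem}

\begin{proof}
We have $\ee\zeta=0$ and $\esssup\zeta/\tau=\rho$. The implicit function theorem gives smoothness and the formula for $G'$, whence $G'(0)=0$ and $G'\le\rho$. The epigraph of $G$ is the convex set $\{(r,g):\ee e^{r\zeta-g\tau}\le1\}$, so $G'\ge0$ on $[0,\infty)$.

By $(C_4)$, the event $\{\zeta/\tau\ge\rho-\mu\delta/b\}$ has probability at least $\exp(-C\delta^{-p})$. Restricting the expectation that defines $G$ to this event gives
$$
0\le\rho r-G(r)\le\mu\delta r/b+C\delta^{-p}/\tau_l .
$$
For $r\ge1$ and $\delta=r^{-1/(p+1)}$, the right side is $O(r^{p/(p+1)})$. Both remaining claims follow.
\end{proof}

Put $D=\log\Psi$ on $(0,\infty)$ and $D=-\infty$ on $(-\infty,0]$. Since $f$ is bounded and Lipschitz with $f(0)=0$, the map $D$ is an increasing bijection from $(0,\infty)$ onto $\rr$. On every half-line $[c,\infty)$ with $c>0$, its derivative $\mu/f$ is Lipschitz and lies between two positive constants. Define
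$$
W_j=\log T_j+D(X_j),\quad w(t)=\log t+D(\bar x(t)),\quad\nu(t)=\min\{j:T_j\ge t\}.
$$

\begin{lem}\label{lemtop}
The limit $c_*$ exists, and $\esssup X_n=\bar x(n)+O(1)$. For each $\eps\in(0,1)$ there is $C_\eps$ such that, for all large $t$,
$$
W_{\nu(t)}\le w(t)+\eps\ \text{ a.s.},\qquad\pp\big(W_{\nu(t)}\ge w(t)-\eps\big)\ge e^{-C_\eps t}.
$$
\end{lem}

\begin{proof}
The flow of $\dot x=v(x)$ is $\phi_s(x)=A^{-1}(A(x)+s)$. For $s\ge0$ it is increasing and $1$-Lipschitz in $x$, since $v$ is non-increasing. Let
$$
d_{j+1}=v(X_j)-\frac{U_{j+1}-f(X_j)}{\tau_{j+1}}\ge0 .
$$
Because $v$ is bounded and Lipschitz,
$$
X_{j+1}=\phi_{\log(T_{j+1}/T_j)}(X_j)-\frac{d_{j+1}\tau_{j+1}}{T_{j+1}}+O(j^{-2}),\qquad j\ge1.
$$
Put $\xi_k=A(X_k)-\log T_k$, which is bounded for each $k\ge1$. Iteration gives, for $j\ge k\ge1$,
\begin{equation}\label{flow}
-\frac Ck-C\sum_{i=k+1}^j\frac{d_i}{i}\le X_j-A^{-1}(\log T_j+\xi_k)\le\frac Ck .
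\end{equation}
By $(C_4)$, given $\FF_k$, the variables $d_{k+1},\dots,d_j$ are all arbitrarily small with positive probability. Since $A^{-1}$ is Lipschitz, the case $k=1$ shows that $\esssup X_n=\bar x(n)+O(1)$. If $b<K$, then $v\ge V(b)>0$, so $A$ is also Lipschitz. In that case \eqref{flow} gives $|\esssup\xi_j-\esssup\xi_k|\le C/k$, and $c_*$ exists.

Write $\nu=\nu(t)$. As $T_\nu/t\to1$ and $\bar x(t)\to\infty$, it suffices to prove the last two assertions with $X_\nu$ and $\bar x(t)$ in place of $W_\nu$ and $w(t)$. We can fix $k$ with $C/k\le\eps/4$ and an event $E\in\FF_k$ of positive probability such that, for all large $t$, the difference
$$
A^{-1}(\log T_\nu+\xi_k)-\bar x(t)
$$
is at most $\eps/4$ almost surely and at least $-\eps/4$ on $E$. Indeed, if $b<K$, take $k$ large and let $E$ be the event that $\xi_k$ is close to its essential supremum. If $b=K$, the derivative of $A^{-1}$ tends to $V(b)=0$ at $+\infty$, and $E$ can be the whole space. The almost sure bound now follows from \eqref{flow}.

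For the other bound, let $N=\lceil t/\tau_l\rceil\ge\nu$. Require that $E$ occur and that $d_i\le\delta(i/N)^{1/(2p)}$ for $k<i\le N$. Then $\sum_{i=k+1}^\nu d_i/i\le2p\delta$, so $X_\nu\ge\bar x(t)-\eps$ if $\delta=\delta(\eps)$ is small. By $(C_4)$ and successive conditioning, these requirements have probability at least
$$
\pp(E)\exp\Big(-C\delta^{-p}\sum_{i\le N}(N/i)^{1/2}\Big)\ge e^{-C_\eps t}.
$$
\end{proof}

\begin{lem}\label{lemm}
As $t,N\to\infty$, locally uniformly in $a>0$,
$$
w(at)-w(t)\to\rho\log a,\qquad\frac{m(aN)}{m(N)}\to a^\theta .
$$
Also $m(N)=N^{\theta+o(1)}$ and $m(N)=o(N)$. If $(x_n)$ is as in Theorem \ref{thm1}, then $m(\mu n\Psi(x_n))=o(n)$.
\end{lem}

\begin{proof}
We have $w(m(N))=\log N$ and $tw'(t)=1+\mu v(\bar x(t))/f(\bar x(t))\to\rho$. This proves the first three claims. Next, $m(N)/N=1/\Psi(\bar x(m(N)))\to0$. Finally, $\bar x(\mu n)=\bar x(n)+O(1)$, so
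$$
w(\mu n)-w\big(m(\mu n\Psi(x_n))\big)=D(\bar x(\mu n))-D(x_n)\to\infty .
$$
Since $tw'(t)\to\rho$, the last claim follows.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm1}}]
By Lemma \ref{lemm}, the second assertion follows from the first. Write
$$
m=m(\mu n\Psi(x_n)),\qquad\ell=w(m)=\log(\mu n)+D(x_n).
$$
Then $\log n=o(m)$ and $m=o(n)$.

{\bf Step 1: Preliminary estimates.} Fix $\eps\in(0,1)$, $a>0$ and $\eta\in(0,e^{-3})$. Constants below may depend on these three numbers, except for $C_\eps$ from Lemma \ref{lemtop}, which does not depend on $a$ or $\eta$. Put
$$
s=am,\quad t=\eta m,\quad R=a/\eta,\quad\nu=\nu(t),\quad r_j=s/T_j .
$$
For large $n$ we have $\nu<n$, and $r_j\le R$ for $j\ge\nu$. By Lemma \ref{lemm},
\begin{equation}\label{wt}
w(t)=\ell+\rho\log a-\rho\log R+o(1).
\end{equation}
We shall use repeatedly that $\sum_{j:T_j\ge u}T_j^{-2}\le C/u$ for $u\ge1$.

Let $\varphi$ be smooth on $[0,R]$ with $\varphi(r)=O(r^2)$. On $[T_j,T_{j+1}]$ we have $\varphi(s/u)=\varphi(r_j)+O(sT_j^{-2})$. Since $s/T_n\to0$ and $s/T_\nu\to R$,
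\begin{equation}\label{riemann}
\sum_{j=\nu}^{n-1}\varphi(r_j)\tau_{j+1}=\int_{T_\nu}^{T_n}\varphi(s/u)\,du+O(1)=s\int_0^R\frac{\varphi(r)}{r^2}\,dr+o(m).
\end{equation}
For $\varphi=G$ the last integral is $I(R)$. For $\varphi(r)=rG'(r)$ it is $I(R)+G(R)/R$.

Call $j$ \emph{good} if $\nu\le j\le n$ and $W_j\ge w(t)-3$. This is an event in $\FF_j$. For good $j$ we have $D(X_j)\ge\ell-\log T_j-C$, and the two expressions for $\ell$ give
$$
D(X_j)\ge D(x_n)-C,\qquad D(X_j)\ge D(\bar x(m))-\log(T_j/m)-C .
$$
By the first inequality, $X_j\ge c>0$, so
$$
e_j:=\frac{\mu}{f(X_j)}-\frac\mu b\in[0,C].
$$
By the second, for each fixed $L$, $e_j\to0$ uniformly over the good $j$ with $T_j\le Lm$. Splitting the sum at $Lm$ and then letting $L\to\infty$, we obtain
\begin{equation}\label{ej}
\sum_{j\text{ good}}e_jT_j^{-2}=o(1/m).
\end{equation}
Finally, Taylor's formula gives, for good $j<n$,
\begin{equation}\label{taylor}
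W_{j+1}-W_j=\frac{\zeta_{j+1}+e_jU_{j+1}}{T_j}+O(T_j^{-2}).
\end{equation}

{\bf Step 2: The upper bound.} By \eqref{clock},
$$
\pp(X_n>x_n)\le\pp(W_n>\ell-\eps)+e^{-cn}.
$$
Suppose that $W_n>\ell-\eps$. Then $W_n>w(t)$ for large $n$. Let $k\ge\nu$ be the smallest index such that $W_j\ge w(t)$ for all $k\le j\le n$. We claim that $W_k\le w(t)+\eps$. For $k=\nu$ this is Lemma \ref{lemtop}. For $k>\nu$ we have $W_{k-1}<w(t)$, and $W_k-W_{k-1}=O(1/m)$ because $X_k\ge c$. Hence one of the events
$$
E_k=\{k,\dots,n\text{ are good},\ W_n-W_k\ge\ell-w(t)-2\eps\},\qquad1\le k\le n,
$$
occurs.

Let $\psi(r,y)=\log\ee\exp(r(\zeta+yU)-G(r)\tau)$, so that $\psi(r,0)=0$. The derivative $\partial_y\psi$ is $r$ times a tilted mean of $U$. This mean is smooth in $(r,y)$ and vanishes at $r=0$. Thus $|\psi(r_j,e_j)|\le Cr_j^2e_j$ for good $j$. For a fixed $k$, let
$$
M=\exp\sum_{j=k}^{n-1}\Big[r_j(\zeta_{j+1}+e_jU_{j+1})-G(r_j)\tau_{j+1}-\psi(r_j,e_j)\Big]
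$$
if $k,\dots,n-1$ are all good, and let $M=0$ otherwise. Successive conditioning gives $\ee M\le1$. On $E_k$, relations \eqref{riemann}--\eqref{taylor} and $G\ge0$ give
$$
\log M\ge s\big(\ell-w(t)-2\eps\big)-sI(R)-o(m),
$$
uniformly in $k$. Apply Markov's inequality, sum over $k$, and use \eqref{wt}. We obtain
$$
\limsup_{n\to\infty}\frac1m\log\pp(X_n>x_n)\le a\big(I(R)-\rho\log R+\rho\log a+2\eps\big).
$$
As $\eta\to0$ and $\eps\to0$, the right side tends to $a(B+\rho\log a)$. For $a=a_*:=e^{-1-B/\rho}$ this equals $-\rho a_*=-\kappa$.

{\bf Step 3: The lower bound.} Take $a=a_*e^{5\eps}$, so that $\rho\log a+B+\rho=5\rho\eps\ge5\eps$. By Lemma \ref{lemG}, for all sufficiently small $\eta$,
\begin{equation}\label{choice}
\rho\log a-\rho\log R+I(R)+G(R)/R\ge4\eps .
\end{equation}
Let $E=\{W_\nu\ge w(t)-\eps\}\in\FF_\nu$, and define a probability measure by
$$
\frac{d\qq}{d\pp}=\frac{\ii_E\,L_n}{\pp(E)},\qquad L_n=\prod_{j=\nu}^{n-1}\exp\big(r_j\zeta_{j+1}-G(r_j)\tau_{j+1}\big).
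$$
Under $\qq$, on $\{\nu\le j<n\}$, the conditional law of $(\tau_{j+1},U_{j+1})$ given $\FF_j$ is the tilted law with parameter $r_j$. By Lemma \ref{lemG}, the variables $\Delta_{j+1}=\zeta_{j+1}-G'(r_j)\tau_{j+1}$, $\nu\le j<n$, are bounded martingale differences under $\qq$. Also $\ee_{r_j}U=O(r_j)$. For good $j<n$, rewrite \eqref{taylor} as
$$
W_{j+1}-W_j=\frac{G'(r_j)\tau_{j+1}}{T_j}+\frac{\Delta_{j+1}+e_j(U_{j+1}-\ee_{r_j}U)}{T_j}+O\Big(\frac{1+se_j}{T_j^2}\Big).
$$
The first term is non-negative. The second terms, summed over good indices, form a $\qq$-martingale with variance $O(1/m)$. By Doob's inequality, this martingale stays in $[-\eps/2,\eps/2]$ on an event of $\qq$-probability $1-o(1)$. The absolute values of the third terms sum to $o(1)$ by \eqref{ej}.

On that event, induction shows that $W_j\ge w(t)-2\eps$, and hence that $j$ is good, for every $\nu\le j\le n$. Then \eqref{riemann}, \eqref{wt} and \eqref{choice} give, for large $n$,
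$$
W_n\ge w(t)-2\eps+I(R)+G(R)/R-o(1)>\ell+\eps .
$$
Furthermore, by \eqref{riemann},
\begin{align*}
\log L_n&=\sum_{j=\nu}^{n-1}r_j\Delta_{j+1}+\sum_{j=\nu}^{n-1}\big(r_jG'(r_j)-G(r_j)\big)\tau_{j+1}\\
&=\sum_{j=\nu}^{n-1}r_j\Delta_{j+1}+s\,\frac{G(R)}R+o(m).
\end{align*}
The last sum is centered with variance $O(m)$ under $\qq$, and $G(R)/R\le\rho$. So $\log L_n\le(\rho a+\eps)m$ with $\qq$-probability $1-o(1)$. Returning to $\pp$ and using Lemma \ref{lemtop}, we get
$$
\pp(W_n>\ell+\eps)\ge\tfrac12\pp(E)e^{-(\rho a+\eps)m}\ge\tfrac12e^{-(C_\eps\eta+\rho a+\eps)m}.
$$
By \eqref{clock}, $\pp(X_n>x_n)\ge\pp(W_n>\ell+\eps)-e^{-cn}$. Since $m=o(n)$,
$$
\liminf_{n\to\infty}\frac1m\log\pp(X_n>x_n)\ge-C_\eps\eta-\kappa e^{5\eps}-\eps .
$$
Letting first $\eta\to0$ and then $\eps\to0$ completes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm2}}]
The function $\mu/f(y)-1/(\lambda y)$ is bounded on $(0,1]$. Hence $\Psi(x)\sim c_fx^{1/\lambda}$ as $x\downarrow0$, for some $c_f>0$. Put
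$$
\alpha=\theta/\lambda<2,\qquad p_n=\kappa\,m(\mu n\Psi(x_n)),\qquad q_n=nx_n^2/(2\sigma^2),
$$
and let $J_n$ be the minimum in the theorem. Both $p_n$ and $q_n$ tend to infinity, and $\frac14\min(p_n,q_n)\le J_n\le q_n$.

Fix $\eps\le1/10$ with $1/\eps$ an integer, and let $\mathcal G=\eps\mathbb Z\cap[-2,2]$. For a small $h\in(0,1/4)$, to be chosen, we split the trajectory at time
$$
k=\lfloor n(x_n/h)^{1/\lambda}\rfloor .
$$
Then $k^\lambda h\sim n^\lambda x_n$ and $k=o(n)$. Since $\lambda>1/2$, also $k/q_n\to\infty$. By \eqref{clock}, the event $\mathcal T=\{|T_k-\mu k|\le h\mu k\}$ satisfies $\pp(\mathcal T^c)\le e^{-3q_n}$ for large $n$.

{\bf Step 1: The two costs.} For fixed $z>0$, Theorem \ref{thm1} and Lemma \ref{lemm} give
$$
-\frac1{p_n}\log\pp(X_k>zh)\to\Big(\frac{\Psi(zh)}{c_fh^{1/\lambda}}\Big)^\theta .
$$
This limit tends to $z^\alpha$ as $h\to0$. For $z<0$, Lemma \ref{lemgen} gives $\pp(X_k>zh)\to1$. Thus, for small $h$, large $n$ and all $z\in\mathcal G\setminus\{0\}$,
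\begin{equation}\label{cost1}
\tfrac12e^{-(1+\eps)p_nz_+^\alpha}\le\pp(X_k>zh)\le e^{-(1-\eps)p_nz_+^\alpha}.
\end{equation}

Let $Y=(\mu n)^\lambda x_n$ and $S_i=Y^{-1}\sum_{j=k}^{i-1}(\mu j)^{\lambda-1}U_{j+1}$ for $k\le i\le n$. Then
$$
\operatorname{Var}S_n\sim\frac1{2q_n},\qquad\max_{k\le j<n}\frac{q_nj^{\lambda-1}}{Y}=O\big(x_n+x_n^{2-1/\lambda}\big)\to0 .
$$
Expanding the logarithmic moment generating function of $U$ at $0$, we find that $q_n^{-1}\log\ee e^{2q_n\beta S_n}\to\beta^2$ for every real $\beta$. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} gives $q_n^{-1}\log\pp(S_n>z)\to-z^2$ for $z>0$. Lindeberg's theorem gives $\pp(S_n>0)\to1/2$. So, for large $n$ and all $z\in\mathcal G$,
\begin{equation}\label{cost2}
\tfrac13e^{-(1+\eps)q_nz_+^2}\le\pp(S_n>z)\le e^{-(1-\eps)q_nz_+^2}.
\end{equation}

{\bf Step 2: Linearization after time $k$.} Restart \eqref{model} at time $k$ from deterministic values $X_k=yh$ and $T_k$, where $|y|\le2$ and $|T_k-\mu k|\le h\mu k$. We claim that for small $h$ and large $n$, uniformly in these values,
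\begin{equation}\label{lin}
\pp\big(|X_n/x_n-y-S_n|>\eps\big)\le e^{-3q_n}.
\end{equation}
Put $Z_j=T_j^\lambda X_j/Y$, so that $Z_k=y+O(h)+o(1)$. For $M>4$, let $\chi$ be the first $j\ge k$ with $|Z_j|>M$ or $|T_j-\mu j|>2h\mu j$. In this step the constants do not depend on $M$ or $h$.

For $k\le j<\chi$ we have $|X_j|\le CMh(k/j)^\lambda$, which is at most $1$ when $Mh$ is small. For these $j$,
$$
Y(Z_{j+1}-Z_j)=T_j^{\lambda-1}\big[U_{j+1}+\lambda(\tau_{j+1}-\mu)X_j\big]+O\big(j^{\lambda-1}X_j^2+j^{\lambda-2}\big).
$$
The error terms with $j<n$ sum to at most $CM^2h^2k^\lambda+Cn^{\lambda-1/2}$, which is at most $(CM^2h+o(1))Y$. Therefore, for $k\le i\le\min(\chi,n)$,
\begin{equation}\label{dec}
Z_i=y+S_i+\Gamma_i+O(M^2h)+o(1),
\end{equation}
where $\Gamma$ is a martingale, stopped at $\chi$, with $\Gamma_k=0$ and $|\Gamma_{j+1}-\Gamma_j|\le CMhj^{\lambda-1}/Y$. Since $Y^{-2}\sum_{j<n}j^{2\lambda-2}\le C/q_n$, inequality \eqref{azuma} gives
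\begin{align*}
\pp\Big(\max_{k\le i\le n}|S_i|>M-4\Big)&\le2e^{-c(M-4)^2q_n},\\
\pp\Big(\max_{k\le i\le n}|\Gamma_i|>\eps/4\Big)&\le2e^{-c\eps^2q_n/(Mh)^2},\\
\pp\big(|T_j-\mu j|>2h\mu j\text{ for some }j\ge k\big)&\le2\sum_{j\ge k}e^{-ch^2j}.
\end{align*}
Choose first $M$ large and then $h$ small. For large $n$, the three bounds add up to at most $e^{-3q_n}$. Outside these events, \eqref{dec} gives $|Z_i-y-S_i|\le\eps/2$, and hence $|Z_i|<M$, for $i\le\min(\chi,n)$. Thus $\chi>n$. Finally,
$$
X_n/x_n=Z_n(\mu n/T_n)^\lambda=Z_n+O(Mh),
$$
which proves \eqref{lin}.

{\bf Step 3: Conclusion.} Fix $h$ so that \eqref{cost1} and \eqref{lin} hold. The map $x\mapsto x-f(x)/T$ is non-decreasing once $T$ exceeds the Lipschitz constant of $f$. So for large $n$, with $T_k$ and the later draws fixed, $X_n$ is a non-decreasing function of $X_k$.

For the upper bound, let $B_0=\{X_k\le\eps h\}$, $B_1=\{X_k>h\}$, and $B_z=\{zh<X_k\le(z+\eps)h\}$ for $z\in\mathcal G\cap(0,1)$. By \eqref{cost1}, $\pp(B_z)\le e^{-(1-\eps)p_nz^\alpha}$. On $B_z\cap\mathcal T$,
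$$
\pp(X_n>x_n\mid\FF_k)\le2e^{-(1-\eps)q_n(1-2\eps-z)_+^2}.
$$
This is trivial for $z=1$. For $z<1$ it follows from monotonicity, \eqref{lin} with $y=z+\eps$, and \eqref{cost2}. Since $\alpha<2$, the substitution $z=(1-2\eps)z'$ shows that
$$
p_nz^\alpha+q_n(1-2\eps-z)_+^2\ge(1-2\eps)^2J_n .
$$
Summing over $z$, we get
\begin{equation}\label{up}
\pp(X_n>x_n)\le2(1+1/\eps)e^{-(1-2\eps)^3J_n}+e^{-3q_n}.
\end{equation}

For the lower bound, let $z_n$ attain the minimum $J_n$. Choose $y\in\mathcal G\setminus\{0\}$ with $0\le(1+3\eps)z_n-y\le2\eps$, and put $u=1+\eps-y\in\mathcal G$. Then $u\le(1+3\eps)(1-z_n)$, so
$$
(1+\eps)\big(p_ny_+^\alpha+q_nu_+^2\big)\le(1+\eps)(1+3\eps)^2J_n\le2q_n .
$$
By monotonicity and \eqref{cost1}--\eqref{lin}, for large $n$,
\begin{align*}
\pp(X_n>x_n)&\ge\big(\pp(X_k>yh)-e^{-3q_n}\big)\big(\pp(S_n>u)-e^{-3q_n}\big)\\
&\ge\tfrac1{24}e^{-(1+3\eps)^3J_n}.
\end{align*}
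Since $J_n\to\infty$ and $\eps$ can be arbitrarily small, this and \eqref{up} prove the theorem.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm3}}]
{\bf (1).} Apply Lemma \ref{lemgen} with $b'<b$ so close to $b$ that $\theta'>\theta_*-\delta$.

{\bf (2).} Let the $U_i$ be independent and equal to $\pm K$ with probability $1/2$. Put $\gamma_i=u_u/i$ if $U_1=\dots=U_{i-1}=K$, and $\gamma_i=u_l/i$ otherwise. These steps are predictable, so \eqref{class} holds. For $l<n$, the event $\{U_1=\dots=U_{l-1}=K,\ U_l=-K\}$ has probability $2^{-l}$. Since $f\le b$, on this event
$$
X_n\ge u_u(K-b)\log l-u_lb\log(n/l)-C+u_l\sum_{i=l+1}^n\frac{U_i}{i}.
$$
The last sum is symmetric and independent of the event. The preceding terms equal $(u_lb/\theta_*)\log(ln^{-\theta_*})-C$. This exceeds $\eps$ for $l=\lceil Ln^{\theta_*}\rceil$ with $L$ a large constant. As $\theta_*<1$, we have $l<n$ for large $n$, and therefore $\pp(X_n>\eps)\ge2^{-l-1}$.
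\end{proof}

\begin{thebibliography}{99}
\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.
\bibitem{DK} P. Dupuis and H. J. Kushner, Stochastic approximations via large deviations: asymptotic properties, \emph{SIAM J. Control Optim.} 23 (1985), 675--696.
\bibitem{FM} N. Frikha and S. Menozzi, Concentration bounds for stochastic approximations, \emph{Electron. Commun. Probab.} 17 (2012), no. 47.
\bibitem{GS} A. Granville and K. Soundararajan, The distribution of values of $L(1,\chi_d)$, \emph{Geom. Funct. Anal.} 13 (2003), 992--1028.
\bibitem{H} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.
\bibitem{HLNW} H. Hult, A. Lindhe, P. Nyquist and G.-J. Wu, A weak convergence approach to large deviations for stochastic approximations, arXiv:2502.02529.
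\bibitem{I} S. Idriss, Nonlinear unbalanced urn models via stochastic approximation, \emph{Methodol. Comput. Appl. Probab.} 24 (2022), 413--430.
\bibitem{JH} R. L. Jack and R. J. Harris, Giant leaps and long excursions: fluctuation mechanisms in systems with long-range memory, \emph{Phys. Rev. E} 102 (2020), 012154.
\bibitem{KR} J. Koml\'os and P. R\'ev\'esz, On the rate of convergence of the Robbins--Monro method, \emph{Z. Wahrsch. Verw. Gebiete} 25 (1972), 39--47.
\bibitem{LP} S. Laruelle and G. Pag\`es, Nonlinear randomized urn models: a stochastic approximation viewpoint, arXiv:1311.7367.
\bibitem{MO} H. L. Montgomery and A. M. Odlyzko, Large deviations of sums of independent random variables, \emph{Acta Arith.} 49 (1988), 427--434.
\bibitem{N} A. V. Nagaev, Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold. I, \emph{Theory Probab. Appl.} 14 (1969), 51--64.
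\bibitem{R1} H. Renlund, Generalized P\'olya urns via stochastic approximation, arXiv:1002.3716.
\bibitem{R2} H. Renlund, Limit theorems for stochastic approximation algorithms, arXiv:1102.4741.
\bibitem{RM} H. Robbins and S. Monro, A stochastic approximation method, \emph{Ann. Math. Statist.} 22 (1951), 400--407.
\bibitem{SYM} J. Shi, Z. Yu and Y. Miao, Large deviation inequalities for the nonlinear unbalanced urn model, arXiv:2409.07800.
\bibitem{T} B. Tsirelson, From uniform renewal theorem to uniform large and moderate deviations for renewal-reward processes, \emph{Electron. Commun. Probab.} 18 (2013).
\end{thebibliography}
\end{document}
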